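\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newenvironment{proof}{\emph{Proof:}}{\hspace{\stretch{1}}\rule{1ex}{1ex}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\begin{document}
\title{Exact stability criteria for random nonlinear time-delay systems under moment-bounded noise and an application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives necessary and sufficient conditions for noise-to-state stability of random nonlinear time-delay systems, where the stability estimate is required to hold uniformly over all noises with finite $r$-th moment. Firstly, stability in the moment sense and stability in probability are each proved equivalent to a Lyapunov--Krasovskii condition, and to a deterministic estimate with an integrable memory kernel. The functionals depend on the terminal time and, in general, are only lower semicontinuous and may be infinite. Secondly, an explicit criterion with superlinear dissipation is obtained for delays whose derivative is bounded, uniformly continuous and at most some $\tau^*<1$. It reaches the exact range of stable moments in an example where the Yao--Zhang criterion can miss that range by an arbitrarily large factor. Finally, for strict-feedback systems with linearly growing drift and square-root noise gain, state feedback makes any prescribed moment of the output ultimately as small as desired, using only the first moment of the noise.
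\end{abstract}

\section{Introduction}
Transport, communication and actuation all take time, so the evolution of an engineering system often depends on its past. The disturbances acting on such a system usually have finite power, and little may be known about them beyond a bound on one moment. Random differential equations with delay describe this situation. Their basic stability question is whether a moment bound on the noise $\xi$ yields a bound on the state $x$.

The Lyapunov approach to random differential equations goes back to Khas'minskii \cite{Kh}, and Wu \cite{Wu} developed it into a theory of noise-to-state stability (NSS). Yao and Zhang \cite{YZ} extended this theory to time-varying delays. Their Theorem 1 bounds $E|x(t)|^m$ whenever there is a functional with
\begin{equation}\label{old}
c_1|x(t)|^m\le V\le c_2\|x_t\|^m,\qquad \dot V\le -cV+c_3|\xi(t)|^r+d_c .
\end{equation}
Their Theorem 2 gives NSS in probability for a convex dissipation rate. Other criteria cover switching \cite{Sw}, neutral equations \cite{Neu}, and impulses or Lyapunov derivatives of indefinite sign \cite{JZX,YZ2}. These stability conditions are sufficient ones. We know of no necessary and sufficient condition for this class of systems, even without delay.

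The gap is real. By (\ref{old}), $|x|^m$ can grow no faster than the energy $\int|\xi|^r$ supplied by the noise. Yet a much larger excursion is harmless if it is so brief that it is unlikely to be in progress at a given time. Kulik and Pavlyukevich \cite{KP} established this gain of moments for delay-free dissipative semimartingales whose jumps have bounded conditional moments. An exact criterion must therefore weigh the noise according to the time at which it acts. Deterministic estimates with monotonically fading weights are well known \cite{PW,Gr,BCSF}, but we shall see that a delay can force the weight to be neither monotone nor bounded.

Starting from \cite{Wu} and \cite{YZ}, this paper makes three contributions.\\
(1) NSS in the moment sense and NSS in probability, both understood uniformly over all noises with finite $r$-th moment, are characterized exactly (Theorems \ref{T1} and \ref{T2}). No growth or convexity condition is imposed, and the delay need only be measurable. In the moment sense the criterion loses nothing in the gains. If random initial times are allowed, the functionals are finite everywhere (Theorem \ref{T3}).\\
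(2) For sufficiently regular delays, an additional dissipation $-aV^q$, $q>1$, raises the stable moment order from $m$ to every order below $mq$, even against a sufficiently small delayed term of the same power (Theorem \ref{T4}). The order $mq$ can fail.\\
(3) The output regulation problem of \cite[Section IV]{YZ} is solved, in the sense of an ultimate bound, for any prescribed output moment and any bounded measurable delay, with the first moment of the noise in place of the fourth (Theorem \ref{T5}).

Section II prepares the tools and Section III proves the criteria. Section IV treats regulation, Section V contains two examples, and Section VI concludes.

{\bfseries Notations:} $|\cdot|$ is the Euclidean norm, $a^+=\max\{a,0\}$, and $\|k\|_1$ is the $L^1$ norm. The space $\mathcal C=C([-\tau,0];\mathbb R^n)$, $\tau\ge0$, has the supremum norm $\|\cdot\|$, and $x_t(s)=x(t+s)$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The constant $C$ may change from line to line.

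\section{Preliminaries}
\subsection{The system and its solutions}
Consider
\begin{equation}\label{sys}
\dot x(t)=f(t,x_t)+g(t,x_t)\xi(t),\qquad t\ge t_0 .
\end{equation}
Here $f$ and $g$ are Borel. On each bounded subset of $[t_0,\infty)\times\mathcal C$ they are bounded, and Lipschitz in the second argument uniformly in $t$. This includes the equation studied in \cite{YZ},
\begin{equation}\label{dde}
\dot x=f(t,x(t-\tau(t)),x)+g(t,x(t-\tau(t)),x)\xi(t),
\end{equation}
with a Borel delay $\tau(t)\in[0,\tau]$.

An \emph{input} is a deterministic, piecewise continuous, hence locally bounded, function $w$ with values in $\mathbb R^l$. Fix $r\ge1$. A \emph{noise} is a measurable adapted process $\xi$, on any filtered probability space, whose paths are inputs and for which
\[
K_T=\sup_{t_0\le t\le T}E|\xi(t)|^r<\infty\quad\text{for all }T.
\]
We write $x(t;s,\phi,w)$ for the solution with $x_s=\phi$ and $\xi=w$.

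\begin{lemma}\label{L1}
There is a unique maximal solution $x(\cdot;s,\phi,w)$, and it is unbounded if its interval of existence is bounded. Suppose it exists on $[s,T]$, $\phi_j\to\phi$, and $w_j\to w$ in $L^1[s,T]$. Then $x(\cdot;s,\phi_j,w_j)$ exists on $[s,T]$ for large $j$ and converges to it uniformly.
\end{lemma}
\begin{proof}
The first assertion is the standard Carath\'eodory theory \cite[Chapter 2]{HV}. As long as two solutions stay in a fixed ball, Gronwall's inequality gives
\begin{equation}\label{gron}
\|x_t-x'_t\|\le\big(\|\phi-\phi'\|+C\|w-w'\|_1\big)\exp\Big(C\int_s^T(1+|w|)\Big).
\end{equation}
Apply this with a ball that contains the trajectory of $x$ in its interior.
\end{proof}

Thus (\ref{sys}) is solved path by path, and its solution is unique and adapted.

\subsection{Memory kernels and Lyapunov pairs}
The next lemma turns a bound on expectations into a bound on each path. Its separation argument is of the kind used in the duality between moduli of path families and probability measures on paths \cite{ADS,HKMM}. Continuity with respect to the input then makes the multiplier an integrable function.

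\begin{lemma}\label{L2}
Let $I$ be a compact interval or $\mathbb R_+$, let $\mathcal W$ be the set of compactly supported inputs on $I$, and let $A$ be a nonempty set. Let $H:A\times\mathcal W\to\mathbb R$ satisfy $H(a,w)\le\liminf_j H(a,w_j)$ whenever $w_j\to w$ boundedly and almost everywhere. Let $K>0$ and $B\in\mathbb R$. Suppose that
\begin{equation}\label{mix}
\sup_{t\in I}\sum_i\pi_i|w_i(t)|^r\le K\quad\Longrightarrow\quad\sum_i\pi_iH(a_i,w_i)\le B
\end{equation}
for all finite probability vectors $(\pi_i)$, all $a_i\in A$ and all continuous $w_i\in\mathcal W$. Then there is a nonnegative $k\in L^1(I)$ such that
\begin{equation}\label{dual}
H(a,w)\le B-K\|k\|_1+\int_Ik|w|^r\,dt\qquad\text{on }A\times\mathcal W.
\end{equation}
\end{lemma}
\begin{proof}
Let $C_0(I)$ be the space of continuous functions on $I$, vanishing at infinity if $I=\mathbb R_+$. In $C_0(I)\times\mathbb R$, let $D$ be the convex hull of the points $(|w|^r,H(a,w))$ with $w$ continuous. By (\ref{mix}), $D$ is disjoint from the nonempty open convex set
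\[
O=\{(\chi,y):\ \sup\nolimits_I\chi<K,\ y>B\}.
\]
The Hahn--Banach and Riesz theorems give a number $\lambda$ and a finite signed measure $\mu$, not both zero, such that $\Lambda(\chi,y)=\lambda y-\int\chi\,d\mu$ satisfies $\sup_D\Lambda\le\inf_O\Lambda$.

The set $O$ is preserved by increasing $y$ and by decreasing $\chi$. Hence $\lambda\ge0$, $\mu\ge0$ and $\inf_O\Lambda=\lambda B-K\mu(I)$. If $\lambda=0$, the choice $w=0$ gives $\mu=0$, which is excluded. So we may take $\lambda=1$, and for continuous $w$,
\begin{equation}\label{meas}
H(a,w)\le B-K\mu(I)+\int_I|w|^r\,d\mu .
\end{equation}

Write $\mu=k\,dt+\mu_s$, where $\mu_s$ is carried by a Lebesgue-null Borel set $N$. Given $w\in\mathcal W$, choose continuous $w_j\in\mathcal W$ converging to $w1_{I\setminus N}$ boundedly and $(dt+\mu)$-almost everywhere. Then $w_j\to w$ Lebesgue-almost everywhere, while $\int|w_j|^rd\mu\to\int k|w|^rdt$. Passing to the limit in (\ref{meas}) and using $\|k\|_1\le\mu(I)$ proves (\ref{dual}).
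\end{proof}

\begin{definition}
A \emph{Lyapunov pair} on $[t_0,T]$ consists of a nonnegative $k\in L^1[t_0,T]$ and a functional $V:[t_0,T]\times\mathcal C\to[0,\infty]$, lower semicontinuous in its second argument, such that
\begin{equation}\label{pair}
V(t,x_t)\le V(s,x_s)+\int_s^tk|w|^r
\end{equation}
whenever $t_0\le s\le t\le T$ and $x$ is a solution on $[s,t]$ with input $w$.
\end{definition}

Inequality (\ref{pair}) is the integrated form of $\dot V\le k(t)|w(t)|^r$. Pairs are produced by the available storage construction of Willems \cite{Wi}.

\begin{lemma}\label{L3}
Let $\psi:\mathbb R^n\to\mathbb R_+$ be continuous and $0\le k\in L^1[t_0,T]$. Put
\begin{equation}\label{stor}
V(t,\phi)=\sup_w\Big[\psi(x(T;t,\phi,w))-\int_t^Tk|w|^r\Big]^+,
\end{equation}
where $w$ ranges over the inputs whose solution exists on $[t,T]$, and $\sup\emptyset=0$. Then $(V,k)$ is a Lyapunov pair and $V(T,\phi)=\psi(\phi(0))$.
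\end{lemma}
\begin{proof}
For fixed $w$, the bracket is continuous in $\phi$ on an open set, by Lemma \ref{L1}. Its extension by zero is lower semicontinuous, and so is the supremum. Concatenating $w|_{[s,t)}$ with an arbitrary input on $[t,T]$ gives (\ref{pair}).
\end{proof}

\begin{lemma}\label{L4}\cite[Proposition 7]{So}
For every $\beta\in\mathcal{KL}$ there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\beta(\rho,t)\le\alpha_1(\alpha_2(\rho)e^{-t})$ for all $\rho,t\ge0$.
\end{lemma}

\section{Main results}
In the following definitions $\xi$ ranges over all noises, $\rho$ over $(0,\infty)$, and $\varphi$ over all $\mathcal F_{t_0}$-measurable initial values with $\|\varphi\|\le\rho$ almost surely.

\begin{definition}
Let $m>0$. System (\ref{sys}) is \emph{NSS in the $m$-th moment sense} (NSS-$m$-M) if its solutions are global and there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for all $\xi,\rho,\varphi$ and $T>t_0$,
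\begin{equation}\label{nssm}
E|x(T)|^m\le\beta(\rho,T-t_0)+\gamma(K_T).
\end{equation}
\end{definition}

\begin{definition}
System (\ref{sys}) is \emph{NSS in probability} (NSS-P) if its solutions are global and for each $\varepsilon\in(0,1)$ there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for all $\xi,\rho,\varphi$ and $T>t_0$,
\begin{equation}\label{nssp}
P\{|x(T)|>\beta(\rho,T-t_0)+\gamma(K_T)\}\le\varepsilon .
\end{equation}
\end{definition}

These are the notions of \cite{Wu,YZ}, with the explicit requirement that $\beta$ and $\gamma$ do not depend on the noise. The criteria in those papers have this uniformity. Our converse statements need it, and make no claim about one fixed noise or about stationary noises alone.

For a probability density $k_T$ on $[t_0,T]$ and an input $w$, write
\[
Z=\int_{t_0}^Tk_T(t)|w(t)|^r\,dt .
\]

\begin{theorem}\label{T1}
For system (\ref{sys}) and $m>0$, the following are equivalent.\\
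(i) The system is NSS-$m$-M.\\
(ii) There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for all $T>t_0$ and $\rho,K>0$, some Lyapunov pair on $[t_0,T]$ satisfies $V(T,\phi)\ge|\phi(0)|^m$ on $\mathcal C$ and
\begin{equation}\label{cm}
V(t_0,\phi)+K\|k\|_1\le\beta(\rho,T-t_0)+\gamma(K)\qquad\text{for }\|\phi\|\le\rho .
\end{equation}
(iii) There are $\bar\beta\in\mathcal{KL}$, a concave $\bar\gamma\in\mathcal K$, and for each $T>t_0$ a probability density $k_T$, such that every solution on $[t_0,T]$ with initial value $\phi$ and input $w$ satisfies
\begin{equation}\label{km}
|x(T)|^m\le\bar\beta(\|\phi\|,T-t_0)(1+Z)+\bar\gamma(Z).
\end{equation}
Moreover, (i) and (ii) hold for exactly the same functions $\beta,\gamma$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Apply Lemma \ref{L2} with $I=[t_0,T]$, $A=\{\|\phi\|\le\rho\}$,
\[
H(\phi,w)=|x(T;t_0,\phi,w)|^m,\qquad B=\beta(\rho,T-t_0)+\gamma(K).
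\]
Lemma \ref{L1} gives the required continuity of $H$. Choosing $(\phi_i,w_i)$ with probability $\pi_i$ at time $t_0$ defines an initial value and a noise, so (\ref{nssm}) gives (\ref{mix}). Thus (\ref{dual}) holds, and $w=0$ shows that $B-K\|k\|_1\ge0$. Lemma \ref{L3} with $\psi(x)=|x|^m$ now gives (\ref{cm}).

(ii)$\Rightarrow$(i). By (\ref{pair}) and (\ref{cm}), a solution on $[t_0,T]$ with $\|\phi\|\le\rho$ satisfies
\begin{equation}\label{path}
|x(T)|^m\le\beta(\rho,T-t_0)+\gamma(K)+\int_{t_0}^Tk\,(|w|^r-K).
\end{equation}
If a solution had a finite escape time $T^*$, then (\ref{path}) with $K>\sup_{[t_0,T^*]}|w|^r$ would bound it uniformly in $T<T^*$, contradicting Lemma \ref{L1}. For a noise, take expectations in (\ref{path}) with $K>K_T$ and let $K\downarrow K_T$.

(ii)$\Rightarrow$(iii). Take $\alpha_1,\alpha_2$ from Lemma \ref{L4}. For $j\in\mathbb Z$ put
\begin{equation}\label{lev}
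\begin{gathered}
Q=\alpha_2(\|\phi\|)e^{-(T-t_0)},\qquad \rho_j=\alpha_2^{-1}(2^je^{T-t_0}),\\
R_j=\alpha_1(2^j)+\gamma(2^j),\qquad \pi_j=\pi_02^{-|j|/2},\qquad s_j=2^j\pi_j,
\end{gathered}
\end{equation}
where $\sum_j\pi_j=1$. Both $R_j$ and $s_j$ increase strictly from $0$ to $\infty$, neither depends on $T$, and $s_j\le2^j$.

Apply (ii) with $\rho=\rho_j$ and $K=2^j$. Write the resulting kernel as $k=\|k\|_1\hat k_j$, where $\hat k_j$ is a probability density (arbitrary if $k=0$), and set $k_T=\sum_j\pi_j\hat k_j$. We have $2^j\|k\|_1\le R_j$ by (\ref{cm}), and $\int\hat k_j|w|^r\le Z/\pi_j$. Hence (\ref{path}) gives
\begin{equation}\label{one}
|x(T)|^m\le R_j(1+Z/s_j)\qquad\text{whenever }Q\le2^j .
\end{equation}
Define $\bar\gamma(z)=\inf_{j\le0}(R_j+R_0z/s_j)$. This function is concave and tends to $\bar\gamma(0)=0$ as $z\downarrow0$. It is strictly increasing because all the slopes are at least $R_0/s_0$. So $\bar\gamma\in\mathcal K$.

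Suppose $Q\le1$ and $j\le0$. Use (\ref{one}) with index $j$ if $Q\le2^j$, and with index $0$ if $Q>2^j\ge s_j$. In both cases $|x(T)|^m\le R_j+R_0(Q+Z)/s_j$. Therefore
\[
|x(T)|^m\le\bar\gamma(Q+Z)\le\bar\gamma(Q)+\bar\gamma(Z).
\]
If $Q>1$, the least $j$ with $Q\le2^j$ gives $|x(T)|^m\le(\alpha_1+\gamma)(2Q)(1+Z)/s_0$. So (\ref{km}) holds with $\bar\beta=\bar\gamma(Q)+(\alpha_1+\gamma)(2Q)/s_0$.

(iii)$\Rightarrow$(i). Since $Z\le\sup_{[t_0,T]}|w|^r$, finite escape is impossible. With $\bar\beta=\bar\beta(\rho,T-t_0)$, Jensen's inequality yields
\[
E|x(T)|^m\le\bar\beta(1+K_T)+\bar\gamma(K_T)\le(\bar\beta+\bar\beta^2)+(K_T^2+\bar\gamma(K_T)),
\]
which has the form (\ref{nssm}).
\end{proof}

\begin{remark}
The proof of (i)$\Leftrightarrow$(ii) is unchanged if a nonnegative constant is added to $\gamma$. Theorem 1 of \cite{YZ} is then the case of an exponential kernel, because a functional satisfying (\ref{old}) gives the pair
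\[
\frac1{c_1}\Big[e^{-c(T-t)}V+\frac{d_c}{c}\big(1-e^{-c(T-t)}\big)\Big],\qquad k(t)=\frac{c_3}{c_1}e^{-c(T-t)} .
\]
Ultimate boundedness in the $m$-th moment follows from (\ref{nssm}) whenever $\sup_TK_T<\infty$.
\end{remark}

\begin{theorem}\label{T2}
For system (\ref{sys}), the following are equivalent.\\
(i) The system is NSS-P.\\
(ii) Its solutions are global, and the requirement (\ref{nssp}) can be met for one $\varepsilon\in(0,1)$.\\
(iii) There are $\gamma_1,\gamma_2\in\mathcal K_\infty$ such that, for each $T>t_0$, some Lyapunov pair on $[t_0,T]$ satisfies, for all $\phi\in\mathcal C$,
\[
V(T,\phi)\ge\gamma_1(|\phi(0)|),\qquad V(t_0,\phi)\le\gamma_2(\|\phi\|)e^{-(T-t_0)},\qquad\|k\|_1=1 .
\]
(iv) There are $\gamma_1,\gamma_2\in\mathcal K_\infty$, and for each $T>t_0$ a probability density $k_T$, such that every solution on $[t_0,T]$ with initial value $\phi$ and input $w$ satisfies
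\begin{equation}\label{kp}
\gamma_1(|x(T)|)\le\gamma_2(\|\phi\|)e^{-(T-t_0)}+Z .
\end{equation}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) is immediate, (iii)$\Rightarrow$(iv) follows from (\ref{pair}), and (iv)$\Rightarrow$(iii) follows from Lemma \ref{L3}.

(ii)$\Rightarrow$(iv). Use the notation (\ref{lev}) for the functions $\beta,\gamma$ in (\ref{nssp}). Apply Lemma \ref{L2} with $I=[t_0,T]$, $A=\{\|\phi\|\le\rho_j\}$, $K=2^j$, $B=\varepsilon$, and $H$ the indicator of $\{|x(T)|>R_j\}$. This $H$ has the required semicontinuity by Lemma \ref{L1}, and (\ref{nssp}) gives (\ref{mix}). Writing $k=\|k\|_1\hat k_j$ as before, we obtain
\[
H\le\varepsilon+\|k\|_1\Big(\int\hat k_j|w|^r-2^j\Big)\qquad\text{when }Q\le2^j .
\]
Let $k_T=\sum_j\pi_j\hat k_j$. If $Q+Z\le s_j$, then $Q\le2^j$ and $\int\hat k_j|w|^r\le2^j$. Thus $H\le\varepsilon<1$, which means $|x(T)|\le R_j$.

Let $\gamma_1\in\mathcal K_\infty$ be piecewise linear with $\gamma_1(R_{j+1})=s_j$. If $R_j<|x(T)|\le R_{j+1}$, then $\gamma_1(|x(T)|)\le s_j<Q+Z$. This proves (\ref{kp}) with $\gamma_2=\alpha_2$.

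(iv)$\Rightarrow$(i). Finite escape is excluded as in Theorem \ref{T1}. For a noise, $EZ\le K_T$, so $P\{Z>K_T/\varepsilon\}\le\varepsilon$. Hence (\ref{nssp}) holds with $\beta(\rho,t)=\gamma_1^{-1}(2\gamma_2(\rho)e^{-t})$ and $\gamma(K)=\gamma_1^{-1}(2K/\varepsilon)$.
\end{proof}

\begin{remark}
NSS-P is thus a deterministic property. It is input-to-state stability with the supremum of $|w|^r$ replaced by a weighted average. By (\ref{kp}), it also implies a bound on $E\gamma_1(|x(T)|)$ with a linear noise gain.
\end{remark}

Example 2 will show that the value $\infty$ is needed in Theorem \ref{T1}. It disappears if the estimate is also required for random initial times, such as arise under state-dependent switching.

\begin{theorem}\label{T3}
Let $m,K>0$, $B\ge0$ and $\beta\in\mathcal{KL}$. The following are equivalent.\\
(i) For every $T>t_0$, every stopping time $\sigma\in[t_0,T]$, every bounded $\mathcal F_\sigma$-measurable $\varphi$ and every noise, the solution with $x_\sigma=\varphi$ exists on $[\sigma,T]$, and
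\[
E|x(T)|^m\le E\beta(\|\varphi\|,T-\sigma)+B\qquad\text{if }K_T\le K .
\]
(ii) For every $T>t_0$ there is a Lyapunov pair such that, on all of $[t_0,T]\times\mathcal C$,
\[
V(T,\phi)\ge|\phi(0)|^m,\qquad V(t,\phi)+K\|k\|_1\le\beta(\|\phi\|,T-t)+B .
\]
When these conditions hold, the pairs can be refined as follows.\\
(a) If $f$ and $g$ do not depend on $t$, then one functional $\bar V$ and one kernel $\bar k\in L^1(\mathbb R_+)$ serve for all $T$, with $V(t,\phi)=\bar V(T-t,\phi)$ and $k(t)=\bar k(T-t)$.\\
(b) Suppose $m\ge1$ and that, on each bounded time interval, solutions are uniformly bounded when $\|\phi\|+\int|w|^r$ is bounded. Then $V(t,\cdot)$ can be taken Lipschitz on bounded sets, after an arbitrarily small increase of $B$.
\end{theorem}
\begin{proof}
Under (ii), $K\|k\|_1\le B$, as one sees at $\phi=0$. Moreover
\begin{equation}\label{rs}
|x(T;t,\phi,w)|^m\le\beta(\|\phi\|,T-t)+B-K\|k\|_1+\int_t^Tk|w|^r .
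\end{equation}
This excludes finite escape, and taking expectations gives (i).

Under (i), apply Lemma \ref{L2} with $I=[t_0,T]$, $A=I\times\mathcal C$ and
\[
H((t,\phi),w)=|x(T;t,\phi,w)|^m-\beta(\|\phi\|,T-t).
\]
Since $H$ does not depend on the values of $w$ before $t$, we obtain (\ref{rs}). Lemma \ref{L3} gives (ii), the positive part in (\ref{stor}) being redundant because $w=0$ is admissible.

For (a), take $I=\mathbb R_+$, $A=\mathbb R_+\times\mathcal C$ and $H((s,\phi),w)=|x(0)|^m-\beta(\|\phi\|,s)$, where $x$ starts from $\phi$ at time $-s$ and has input $t\mapsto w(-t)$. Any finite family of such solutions can be shifted into a common interval $[t_0,T]$, so (\ref{mix}) holds. Lemma \ref{L2} gives $\bar k$, and (\ref{stor}) then depends on $t$ and $T$ only through $T-t$.

For (b), replace $k(t)$ by $k(t)+\delta e^{-(T-t)}$ and $B$ by $B+K\delta$. By (\ref{rs}), inputs with $\delta\int_t^Te^{-(T-s)}|w(s)|^rds>\beta(\|\phi\|,0)+B$ contribute zero to (\ref{stor}). For $\phi$ in a ball, the supremum can therefore be restricted to a fixed bounded subset of $L^r$. The corresponding solutions are uniformly bounded, so by (\ref{gron}) the brackets in (\ref{stor}) have a common Lipschitz constant.
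\end{proof}

The next criterion can be checked as easily as (\ref{old}). Its proof is direct. Like the kernels above, it uses a different weight for each level of the state.

\begin{theorem}\label{T4}
In (\ref{dde}), let $\dot\tau(t)$ exist and be bounded and uniformly continuous, with $\dot\tau(t)\le\tau^*$ for some $\tau^*\in[0,1)$. Let $V(t,x)$ be locally Lipschitz on $[t_0-\tau,\infty)\times\mathbb R^n$ with $c_1|x|^m\le V(t,x)\le c_2|x|^m$. Suppose that along all solutions $v(t)=V(t,x(t))$ satisfies, almost everywhere,
\begin{equation}\label{new}
\dot v(t)\le-cv(t)-av(t)^q+b\,v(t-\tau(t))^q+c_3|\xi(t)|^r+d_c ,
\end{equation}
where $m,c_1,c_2,c_3,c,a>0$, $d_c\ge0$, $q>1$ and $0\le b<a(1-\tau^*)$. Then solutions are global, and for every $\mu\in(1,q)$ there are $C,\epsilon>0$ such that
\begin{equation}\label{lift}
E|x(T)|^{m\mu}\le C\rho^{m\mu}e^{-\epsilon(T-t_0)}+C(c_3K_T+d_c).
\end{equation}
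In particular, if $d_c=0$, the system is NSS-$m'$-M for every $0<m'<mq$.
\end{theorem}
\begin{proof}
Put $\theta(t)=t-\tau(t)$, $\ell=1-\tau^*$, $h=c_3|\xi|^r+d_c$ and $\bar K=c_3K_T+d_c$. Then $\ell\le\dot\theta\le L$ for some $L\ge1$. Choose $a'\in(0,a)$ with $\kappa=b/(a'\ell)<1$, and then $\epsilon\in(0,c]$ with $\kappa e^{q\epsilon\tau}<1$. For $R>0$ define
\[
\bar R(t)=R+c_2\rho^me^{-\epsilon(t-t_0)},\qquad W=(v-\bar R)^+,\qquad Y=(v^q-\bar R^q)^+ .
\]
Both $W$ and $Y$ vanish on $[t_0-\tau,t_0]$. Since $\dot{\bar R}\ge-c\bar R$ and $b\bar R(\theta(t))^q\le a\bar R(t)^q$, inequality (\ref{new}) gives
\[
\dot W\le-cW-aY+bY\circ\theta+h
\]
almost everywhere on $\{W>0\}$. The same holds on $\{W=0\}$, where $Y=0$ and $\dot W=0$ almost everywhere. As $Y\ge R^{q-1}W$, we get
\begin{equation}\label{W}
\dot W\le-\nu_RW-a'Y+bY\circ\theta+h,\qquad \nu_R=c+(a-a')R^{q-1}.
\end{equation}
Integration and the substitution $s=\theta(t)$ yield
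\[
W(S)+a'(1-\kappa)\int_{t_0}^SY\le\int_{t_0}^Sh .
\]
So solutions are global and $E\int_{t_0}^TY<\infty$.

For $\nu\in[\epsilon,\nu_R]$ and $S\in[t_0,T]$, let $e_{\nu,S}(t)=\nu e^{-\nu(S-t)}$ and
\[
J(\nu)=\sup_SE\int_{t_0}^Se_{\nu,S}Y,\qquad J^*=\sup_\nu J(\nu)<\infty,\qquad D(\nu,S)=bE\int_{t_0}^Se_{\nu,S}\,Y\circ\theta .
\]
Multiplying (\ref{W}) by $e_{\nu,S}$, integrating and taking expectations gives
\begin{equation}\label{basic}
\nu EW(S)+a'E\int_{t_0}^Se_{\nu,S}Y\le D(\nu,S)+\bar K .
\end{equation}
Appendix A shows that there are $\vartheta<1$ and $C_0$, independent of $R$, $T$, $\rho$ and the noise, with
\begin{equation}\label{echo}
D(\nu,S)\le a'\vartheta J^*+C_0\bar K .
\end{equation}
Taking suprema in (\ref{basic}) gives $J^*\le C\bar K$. The choice $\nu=\nu_R$, $S=T$ then gives $EW(T)\le C\bar K/\nu_R$.

Let $X=(v(T)-c_2\rho^me^{-\epsilon(T-t_0)})^+$, so that $W(T)=(X-R)^+$. Then
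\[
EX^\mu=\mu(\mu-1)\int_0^\infty R^{\mu-2}E(X-R)^+dR\le C\bar K\int_0^\infty\frac{R^{\mu-2}\,dR}{c+(a-a')R^{q-1}} .
\]
The last integral is finite for $1<\mu<q$. Since $c_1|x(T)|^m\le X+c_2\rho^me^{-\epsilon(T-t_0)}$, this proves (\ref{lift}). Lower moments follow by Jensen's inequality.
\end{proof}

\begin{remark}
The closest result to Theorem \ref{T4} that we know is \cite[Theorem 2.11]{KP}. It has no delay, and it bounds the jump characteristics almost surely. Here only unconditional moments of the noise are bounded, and the delayed term has the same power as the dissipation.
\end{remark}

\section{Application: state feedback regulation control}
Consider the strict-feedback system of \cite[Section IV]{YZ},
\begin{equation}\label{sf}
\dot x_i=x_{i+1}+f_i+g_i\xi_i\quad(1\le i\le n),\qquad x_{n+1}=u,\qquad y=x_1 .
\end{equation}
The functions $f_i,g_i$ have the regularity stated in Section II, and $\tau(t)\in[0,\tau]$ is any Borel delay. Assume:\\
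\textbf{H0}: $\sup_{t\ge t_0}E|\xi(t)|\le K$.\\
\textbf{H1}: The state $x(t)$ is measured.\\
\textbf{H2}: For a known constant $\bar\theta$, both $|f_i|$ and $|g_i|^2$ are at most $\bar\theta\sum_{j\le i}(|x_j(t)|+|x_j(t-\tau(t))|)$.

Fix $m\ge1$ and an odd integer $p>4m$. We use backstepping with nonlinear damping \cite{KKK}. For odd integers $p=p_1\le\dots\le p_n$, put
\begin{equation}\label{z}
z_1=x_1,\qquad z_{i+1}=2z_i^{p_i}+\sum_{j\le i}\frac{\partial z_i}{\partial x_j}x_{j+1}.
\end{equation}
Each $z_i-x_i$ is a polynomial in $x_1,\dots,x_{i-1}$. So the equation $z_{n+1}=0$ defines a polynomial feedback $u=\alpha(x)$, under which
\[
\dot z_i=-2z_i^{p_i}+z_{i+1}+\Delta_i,\qquad\Delta_i=\sum_{j\le i}\frac{\partial z_i}{\partial x_j}(f_j+g_j\xi_j).
\]
Let $d_1=1$ and $d_{i+1}=p_id_i$. By Appendix B, the $p_i$ can be chosen with the following property. If $M\ge1$ and $|z_j|\le M^{d_j}$ for all $j\le n$ at both times $t$ and $t-\tau(t)$, then
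\begin{equation}\label{Del}
|x_i(t)|\le CM^{d_i},\qquad|\Delta_i(t)|\le CM^{d_i}\big(1+M^{-1/2}|\xi(t)|\big).
\end{equation}
Once the $p_i$ are fixed, the constants in this section depend only on $n,m,\tau,\bar\theta$.

\textbf{Step 1} (a pathwise bound). Let $N=\max\{1,|z_1|^{1/(2d_1)},\dots,|z_n|^{1/(2d_n)}\}$. Let $\zeta$ be constant on $[t_0-\tau,t_0]$ and equal to the maximum of $N$ there. For $t\ge t_0$ let
\[
\dot\zeta=-\zeta+C_1(1+|\xi|),
\]
where $C_1\ge1$ is fixed below. Then $\zeta\ge1$, and $\zeta(s)\le e^{t-s}\zeta(t)$ for $s\le t$.

We show by a Razumikhin argument that $N\le\zeta$. Otherwise there are $t_0\le t_1<t_2$ with $N(t_1)=\zeta(t_1)$, $N>\zeta$ on $(t_1,t_2]$, and $N\le2\zeta$ up to time $t_2$. On $(t_1,t_2)$ we have $N(t-\tau(t))\le2e^\tau N(t)$, so (\ref{Del}) applies with $M=(2e^\tau N(t))^2$. At almost every such $t$, an index $i$ with $|z_i|=N^{2d_i}$ gives
\begin{align*}
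\dot N&\le\frac{N^{1-2d_i}}{2d_i}\Big[-2N^{2d_{i+1}}+N^{2d_{i+1}}+CN^{2d_i}\Big(1+\frac{|\xi|}{N}\Big)\Big]\\
&\le-\frac{N^3}{2d_n}+CN+C|\xi|\ \le\ -N+C_1(1+|\xi|),
\end{align*}
provided $C_1$ is large enough. This contradicts $N(t_2)>\zeta(t_2)$. Hence solutions are global, $|x(t)|\le C\zeta(t)^{2d_n}$, and
\begin{equation}\label{zeta}
E\zeta(T)\le e^{-(T-t_0)}E\zeta(t_0)+C_1(1+K).
\end{equation}

\textbf{Step 2} (weights concentrated at the terminal time). Fix $T\ge t_0+1$ and a sample path, and put $M=(e^{\tau+1}\zeta(T))^2$. Then (\ref{Del}) holds on $[T-1,T]$, and there $U=\sum_iM^{-d_i}|z_i|\le n$. For $i<n$, the inequality $p_{i+1}\ge p_i$ gives
\[
M^{-d_i}|z_{i+1}|\le1+M^{-d_{i+1}}|z_{i+1}|^{p_{i+1}} .
\]
Consequently $\dot U\le-\sum_iM^{-d_i}|z_i|^{p_i}+C(1+|\xi|)$.

Let $R\ge1$ and $\nu=R^{p-1}$. Since $|z_i|^{p_i}\ge\nu(|z_i|-R)$, we have $\dot U\le-\nu U+n\nu R/M+C(1+|\xi|)$. Therefore
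\[
|y(T)|\le MU(T)\le nMe^{-\nu}+nR+\frac{CMX_R}{\nu},\qquad X_R=\int_{T-1}^T\nu e^{-\nu(T-t)}(1+|\xi|)\,dt .
\]
If $M\le R^{p/2}$ and $X_R\le R^{p/2}$, the right side is at most $C_2R$. As $EX_R\le1+K$, Markov's inequality gives
\[
P\{|y(T)|>C_2R\}\le e^{\tau+1}E\zeta(T)R^{-p/4}+(1+K)R^{-p/2}.
\]
Because $p>4m$, integration in $R$ and (\ref{zeta}) yield
\begin{equation}\label{out}
\limsup_{T\to\infty}E|y(T)|^m\le C_3(1+K).
\end{equation}

\textbf{Step 3} (scaling). For $\Lambda\ge1$, the state $\Lambda x$ satisfies (\ref{sf}) with control $\Lambda u$, coefficients $\Lambda f_i$ and $\sqrt\Lambda g_i$, and noise $\sqrt\Lambda\xi$. These coefficients satisfy \textbf{H2} with the same $\bar\theta$. Applying Steps 1 and 2 to the scaled system proves the following result.

\begin{theorem}\label{T5}
Let (\ref{sf}) satisfy \textbf{H0}--\textbf{H2}, and let $m\ge1$ and $\Lambda\ge1$. Under the polynomial feedback $u=\Lambda^{-1}\alpha(\Lambda x)$, every bounded initial value gives a unique global solution with $\sup_tE|x(t)|^{1/(2d_n)}<\infty$, and
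\[
\limsup_{t\to\infty}E|y(t)|^m\le C_3\Lambda^{-m}(1+\sqrt\Lambda K).
\]
The constant $C_3$ is independent of $\Lambda$, so this bound tends to zero as $\Lambda\to\infty$.
\end{theorem}

\begin{remark}
Theorem 3 of \cite{YZ} treats $m=2$, and assumes a bounded fourth moment of the noise and $\dot\tau\le\tau^*<1$. Under those stronger assumptions its controller is linear and gives mean-square NSS of the whole state, which Theorem \ref{T5} does not assert.
\end{remark}

\section{Examples}
\textbf{Example 1:} Let $p>1$, let $\tau(t)$ be as in Theorem \ref{T4}, and let $0<\lambda<1-\tau^*$. With $x_\tau=x(t-\tau(t))$, consider
\begin{equation}\label{ex}
\dot x=-x-|x|^{p-1}x+\lambda|x_\tau|^{p-1}x_\tau+\xi .
\end{equation}
Put $m_0=p(r-1)+1$. We show that (\ref{ex}) is NSS-$m$-M if and only if $m<pr$, whereas (\ref{old}) can hold only if $m\le m_0$. For $r=1$ these thresholds are $p$ and $1$.

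\emph{Stability for $m<pr$.} For $v=|x|^{m_0}$ and $\delta>0$, Young's inequality gives
\[
\frac{\dot v}{m_0}\le-v-\Big(1-\lambda\frac{r-1}{r}-\delta\Big)|x|^{pr}+\frac\lambda r|x_\tau|^{pr}+C_\delta|\xi|^r .
\]
Since $1-\lambda(r-1)/r\ge1/r$ and $\lambda<1-\tau^*$, Theorem \ref{T4} applies for small $\delta$, with $q=pr/m_0>1$.

\emph{Pulses.} Take zero initial data, $A\ge1$ and $h=A^{1-p}$. Let $w=3A^p$ on $[S-h,S)$ and $w=0$ elsewhere, so that $\int|w|^r=3^rA^{m_0}$. The solution is nonnegative. Whenever $x\le A$, we have $\dot x\ge A^p$ during the pulse and $\dot x\ge-2A^p$ after it. Hence $x(S)\ge A$ and
\begin{equation}\label{pulse}
x(t)\ge A/2\qquad\text{for }t\in[S,S+h/4].
\end{equation}
With $S=t_0+1$, any functional satisfying (\ref{old}) would give $c_1A^m\le3^rc_3A^{m_0}+d_c$ for all $A$. This forces $m\le m_0$.

\emph{Instability for $m\ge pr$.} Let $T=t_0+2$. For $j\ge0$ take the pulse with $h_j=5^{-j}$, $A_j=5^{j/(p-1)}$ and $S_j=T-h_j/4$. These pulses act on disjoint intervals. Let $\xi$ be the $j$-th pulse with probability $c_0A_j^{-pr}$, where $c_0$ is the normalizing constant. Then $\sup_tE|\xi(t)|^r\le3^rc_0$, but (\ref{pulse}) gives
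\[
E|x(T)|^{pr}\ge\sum_{j\ge0}c_02^{-pr}=\infty .
\]
In particular, the range $\mu<q$ in Theorem \ref{T4} is sharp.

\emph{Shape of the kernel.} Let the delay be a constant $\tau>0$, and let $m_0<m<pr$. Take $T=t_0+\tau+2$, $S=T-\tau-h/4$ and $\eta=\lambda2^{-p-3}$. By (\ref{pulse}), the delayed term is at least $8\eta A^p$ on $[T-h/4,T]$. On this interval $\dot x\ge6\eta A^p$ whenever $x\le\eta A$, so $x(T)\ge\eta A$. Any density in (\ref{km}) therefore satisfies
\[
(\eta A)^m\le C\Big(1+\frac{A^{m_0}}{h}\int_{S-h}^Sk_T\Big).
\]
Letting $A\to\infty$ shows that $k_T$ is essentially unbounded near the interior point $T-\tau$. So neither bounded nor monotone kernels suffice in Theorem \ref{T1}.

\textbf{Example 2:} Let $m=r=1$, $\tau=0$ and
\[
\dot x_1=-x_1,\qquad\dot x_2=-x_2+x_1\xi .
\]
With $s=T-t_0$, solving the equations gives
\[
E|x(T)|\le\rho e^{-s}(1+sK_T)\le(\rho+\rho^2)e^{-s}+K_T^2,
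\]
so the system is NSS-$1$-M. The initial value $(\rho,0)$ and the input $w\equiv A>0$ give $x_2(T)=\rho se^{-s}A$. For any pair in Theorem \ref{T1},
\[
V(t_0,(\rho,0))\ge\sup_{A>0}A\big(\rho se^{-s}-\|k\|_1\big),
\]
and this is infinite for large $\rho$. Thus the value $\infty$ must be allowed. Since a concave $\bar\gamma$ grows at most linearly, the same solutions show that the factor $1+Z$ in (\ref{km}) cannot be removed.

\section{Conclusion}
When the estimate is required for all noises with finite $r$-th moment, NSS of a random nonlinear time-delay system is equivalent to a pathwise estimate with an integrable memory, and to the existence of Lyapunov pairs. The moment criterion of \cite{YZ} is the case of exponential memory. Weights adapted to the size of the state give the sharp moment range in Theorem \ref{T4} and the regulation result in Theorem \ref{T5}.

Two questions are left open. One is to characterize NSS when only stationary noises are admitted. The other is to find the critical moment order under (\ref{new}) for less regular delays.

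\appendices
\section{The Proof of (\ref{echo})}
\begin{proof}
We substitute $s=\theta(t)$ in $D(\nu,S)$ and use $Y=0$ before $t_0$. We may assume $\theta(S)>t_0$, since otherwise $D=0$.

First let $\nu=\epsilon$. From $e_{\epsilon,S}(t)\le e^{\epsilon\tau}e_{\epsilon,S}(s)$ and $\dot\theta\ge\ell$ we get $D(\epsilon,S)\le a'\kappa e^{\epsilon\tau}J(\epsilon)$. By (\ref{basic}),
\begin{equation}\label{slow}
D(\epsilon,S)\le a'J(\epsilon)\le\frac{\bar K}{1-\kappa e^{\epsilon\tau}} .
\end{equation}

Choose $\eta>0$ with $\vartheta=\kappa(1+2\eta)<1$. By uniform continuity there is $\delta>0$ such that $\max\dot\theta\le(1+\eta)\min\dot\theta$ on every interval of length at most $\delta$. Choose $\nu^*\ge2L\epsilon$ with $2Le^{-\nu^*\delta/2}\le\eta$.

If $\nu\le\nu^*$, then $e_{\nu,S}\le(\nu^*/\epsilon)e_{\epsilon,S}$ on $[t_0,S]$. So (\ref{slow}) gives $D(\nu,S)\le C_0\bar K$.

If $\nu>\nu^*$, let $\Lambda\in[1,L]$ be the larger of $1$ and the maximum of $\dot\theta$ on $[S-\delta,S]\cap[t_0,S]$. On this interval $\dot\theta\ge\Lambda\ell/(1+\eta)$ and $\theta(S)-s\le\Lambda(S-t)$. Thus
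\[
\frac{e_{\nu,S}(t)}{\dot\theta(t)}\le\frac{1+\eta}{\ell}\,e_{\nu/\Lambda,\theta(S)}(s).
\]
For $t<S-\delta$ we have $S-t\ge\delta/2+(\theta(S)-s)/(2L)$, and so
\[
\frac{e_{\nu,S}(t)}{\dot\theta(t)}\le\frac{2Le^{-\nu\delta/2}}{\ell}\,e_{\nu/(2L),\theta(S)}(s)\le\frac\eta\ell\,e_{\nu/(2L),\theta(S)}(s).
\]
Both $\nu/\Lambda$ and $\nu/(2L)$ lie in $[\epsilon,\nu_R]$. Hence $D(\nu,S)\le(b/\ell)(1+2\eta)J^*=a'\vartheta J^*$.
\end{proof}

\section{The Proof of (\ref{Del})}
\begin{proof}
By (\ref{z}), $z_{i+1}=x_{i+1}+2z_i^{p_i}+P_i(x_1,\dots,x_i)$, where $P_1=0$ and the polynomial $P_i$ depends only on $p_1,\dots,p_{i-1}$. For $i\ge2$ choose successively an odd $p_i\ge\max\{p_{i-1},\deg P_i\}$.

Put $\Xi=1+M^{-1/2}|\xi(t)|$. We prove by induction that $|x_i|\le CM^{d_i}$ at both times, and that $|f_i+g_i\xi_i|$ and $|\Delta_i|$ are at most $CM^{d_i}\Xi$. By \textbf{H2}, the bounds on $x_1,\dots,x_i$ imply
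\[
|f_i+g_i\xi_i|\le C(M^{d_i}+M^{d_i/2}|\xi|)\le CM^{d_i}\Xi .
\]
This settles $i=1$.

Assume the assertions up to $i<n$. Since $\deg P_i\le p_i$, at both times
\[
|P_i|\le CM^{d_{i+1}},\qquad|\partial P_i/\partial x_j|\le CM^{d_{i+1}-d_i}.
\]
The first inequality gives $|x_{i+1}|\le CM^{d_{i+1}}$, and hence the bound on $f_{i+1}+g_{i+1}\xi_{i+1}$. Finally,
\[
\Delta_{i+1}=f_{i+1}+g_{i+1}\xi_{i+1}+2p_iz_i^{p_i-1}\Delta_i+\sum_{j\le i}\frac{\partial P_i}{\partial x_j}(f_j+g_j\xi_j),
\]
and each term is at most $CM^{d_{i+1}}\Xi$ in absolute value.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Kh} R. Z. Khas'minskii, \emph{Stochastic Stability of Differential Equations}. Sijthoff \& Noordhoff, 1980.
\bibitem{Wu} Z. Wu, ``Stability criteria of random nonlinear systems and their applications,'' \emph{IEEE Trans. Automat. Control}, vol. 60, 2015.
\bibitem{YZ} L. Yao and W. Zhang, ``Stability analysis of random nonlinear systems with time-varying delay and its application,'' arXiv:1806.08030, 2018.
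\bibitem{Sw} D.-F. Zhang, X.-M. Sun, C.-Q. Zhong, Z.-J. Wu and P. Shi, ``Noise-to-state stability for random affine systems with state-dependent switching,'' \emph{Proc. 11th World Congress on Intelligent Control and Automation}, pp. 2191--2195, 2014.
\bibitem{Neu} ``Noise-to-state exponential stability of neutral random nonlinear systems,'' \emph{Adv. Difference Equ.}, vol. 2018, article 313, 2018.
\bibitem{JZX} T. Jiao, W. X. Zheng and S. Xu, ``Unified stability criteria of random nonlinear time-varying impulsive switched systems,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 67, 2020.
\bibitem{YZ2} L. Yao and W. Zhang, ``New noise-to-state stability and instability criteria for random nonlinear systems,'' \emph{Int. J. Robust Nonlinear Control}, vol. 30, 2020.
\bibitem{KP} A. Kulik and I. Pavlyukevich, ``Moment bounds for dissipative semimartingales with heavy jumps,'' arXiv:2004.12449, 2020.
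\bibitem{PW} L. Praly and Y. Wang, ``Stabilization in spite of matched unmodeled dynamics and an equivalent definition of input-to-state stability,'' \emph{Math. Control Signals Systems}, vol. 9, 1996.
\bibitem{Gr} L. Gr\"une, ``Input-to-state dynamical stability and its Lyapunov function characterization,'' \emph{IEEE Trans. Automat. Control}, vol. 47, 2002.
\bibitem{BCSF} G. Bainier, A. Chaillet, R. Sepulchre and A. Franci, ``State-space fading memory,'' arXiv:2603.23814, 2026.
\bibitem{HV} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.
\bibitem{ADS} L. Ambrosio, S. Di Marino and G. Savar\'e, ``On the duality between $p$-modulus and probability measures,'' \emph{J. Eur. Math. Soc.}, vol. 17, 2015.
\bibitem{HKMM} V. Honzlov\'a Exnerov\'a, O. F. K. Kalenda, J. Mal\'y and O. Martio, ``Plans on measures and AM-modulus,'' \emph{J. Funct. Anal.}, vol. 281, 2021.
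\bibitem{Wi} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol. 45, 1972.
\bibitem{So} E. D. Sontag, ``Comments on integral variants of ISS,'' \emph{Systems Control Lett.}, vol. 34, 1998.
\bibitem{KKK} M. Krsti\'c, I. Kanellakopoulos and P. V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.
\end{thebibliography}
\end{document}
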